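# Irreversibility of Distribution-on-Distribution Regression via Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression model of Ghodrati and Panaretos, the response distribution is the image of the covariate distribution under an increasing map followed by a random deformation. We ask whether the model can also hold with covariate and response exchanged. For point masses it can, as in Gaussian regression. For atomless distributions we show that it cannot, unless there is no noise. The direction is determined by two draws per distribution, even if covariates and responses come from different units, and it can be found by linear programming. Our main result is a stability bound: under a second moment condition, noise of size $\sigma$ makes the reversed model fail by at least a multiple of $\sigma^2/\log^2(e/\sigma)$. The number of units needed to find the direction is of order $\sigma^{-4}$, up to logarithms. It drops to $\sigma^{-2}$ when both densities of each unit are observed.

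## 1. Introduction

Ghodrati and Panaretos [2] regress a random distribution $\nu$ on a random distribution $\mu$ through the equation $\nu=T_\epsilon\#(T_0\#\mu)$. Here $T_0$ is an increasing map, and $T_\epsilon$ is a random increasing map whose mean is the identity. Later work has treated the minimax rate for $T_0$ [3], higher dimensions [4] and several covariates [1]. The lower bound in [3] uses the fact that, for point masses, the model contains ordinary isotonic regression.

Ordinary regression can often be run either way: a Gaussian pair has two regression lines, each with independent errors. We ask whether the same can happen for distributions. If the age-at-death distributions of 2013 follow the model given those of 1983, as in the application of [2], can those of 1983 follow it given those of 2013? If not, how much data does it take to tell which direction holds?

For scalar variables such questions belong to causal discovery. Linear models identify the direction outside the Gaussian case [11]. Additive noise and post-nonlinear models do so outside exceptional families described by differential equations [8, 13]. The closest result for grouped data is that of Guo, Tóth, Schölkopf and Huszár [7], where the law of the cause and the mechanism are drawn independently in each group. They identify the direction through conditional independences between two cause–effect pairs per group. This requires faithfulness, and it requires each cause to be recorded with its own effect. In distributional regression the draws are not linked in this way.

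We show that, for atomless distributions, transport regression with nonzero noise is never reversible. No smoothness, support or faithfulness condition is needed, and the obstruction is visible in the two marginal laws. The reason is that a reversal would produce a random monotone map preserving the law of two distinct draws, whereas iterating such a map brings points together. The latter phenomenon is known as synchronization by noise; see Flandoli, Gess and Scheutzow [5], whose conclusions are qualitative. A finite sample can only rule out reversals that fail by a definite margin, so our main task is to bound that margin from below. Theorem 3.4 does so with the optimal exponent, and Theorem 3.8 gives the resulting sample sizes.

## 2. Background and Notation

Let $\Omega=[0,1]$. We write $F_\lambda$, $F_\lambda^{-1}$ and $f_\lambda$ for the distribution function, quantile function and density of a measure $\lambda$, and $T\#\lambda$ for its image under $T$. On the line, optimal transport maps are the non-decreasing maps, and Wasserstein–Fréchet means are obtained by averaging quantile functions [10].

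Let $\mathcal E$ be the class of jointly measurable random non-decreasing maps $H:\Omega\to\Omega$ with $EH(u)=u$ for all $u$. Such a map fixes $0$ and $1$ almost surely and satisfies $E|H(b)-H(a)|=|b-a|$. Consequently
$$s_H(u):=E|H(u)-u|$$
is $2$-Lipschitz. The composition of independent members of $\mathcal E$ lies in $\mathcal E$.

For $G\in\mathcal E$ we put $G_0=\mathrm{id}$ and $G_j=G^{(j)}\circ\dots\circ G^{(1)}$, where the $G^{(i)}$ are independent copies of $G$. Each $G_j(u)$ is a martingale in $j$. The letters $c,C$ denote positive absolute constants.

## 3. Reversing the Regression

### 3.1. The Model on the Rank Scale

We say that *the model holds from $\mu$ to $\nu$* if
$$\nu=S\#\mu,\qquad S=T_\epsilon\circ T_0, \tag{1}$$
where $T_0:\Omega\to\Omega$ is non-decreasing and $T_\epsilon\in\mathcal E$ is independent of $\mu$. Any random increasing homeomorphism $S$ independent of $\mu$ has this form, with $T_0=ES$ and $T_\epsilon=S\circ T_0^{-1}$. A weaker reading of the model, without independence, is treated in Theorem 3.6.

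Let $Q_X=E\mu$ and $Q_Y=E\nu$ be the pooled distributions. We assume throughout that they have no atoms, and denote their distribution functions by $R_X$ and $R_Y$. The *noise level* is the mean change in the pooled rank of an individual:
$$\sigma:=E\int|R_Y\{S(x)\}-R_X(x)|\,d\mu(x)=E\int_0^1\big|R_Y\{F_\nu^{-1}(p)\}-R_X\{F_\mu^{-1}(p)\}\big|\,dp .$$

Given $\mu$, let $X_1,X_2$ be independent draws from $\mu$, and put $U_j=R_X(X_j)$. For $a\le b$ define
$$\psi_X(a,b):=P\{U_1,U_2\in(a,b]\}=E\big[\mu\{a<R_X\le b\}^2\big].$$
Define $\psi_Y$ from $\nu$ in the same way. Since each $U_j$ is uniform, these functions are $2$-Lipschitz in each argument and lie between $(b-a)^2$ and $b-a$.

**Lemma 3.1 (Rank Representation).** *Under (1), the map $H(u)=Q_X\{R_Y\circ S\le u\}$ belongs to $\mathcal E$, and*
$$\psi_Y(a,b)=E\psi_X\{H(a),H(b)\},\qquad \sigma=\int_0^1s_H(u)\,du. \tag{2}$$
*Moreover, $\sigma=0$ if and only if $\nu=T_0\#\mu$ almost surely. In that case the model holds in both directions.*

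We measure the failure of the model from $\mu$ to $\nu$ by the *defect*
$$D_{X\to Y}:=\inf_{G\in\mathcal E}\ \sup_{a\le b}\big[E\psi_X\{G(a),G(b)\}-\psi_Y(a,b)\big]\in[0,1/4],$$
and define $D_{Y\to X}$ symmetrically. Both depend only on the law of two draws from $\mu$ and the law of two draws from $\nu$. By Lemma 3.1, model (1) implies $D_{X\to Y}=0$.

### 3.2. Irreversibility and Stability

**Theorem 3.2 (Irreversibility).** *Suppose that the model holds from $\mu$ to $\nu$.*

*(i) If $\mu$ is almost surely atomless and $\sigma>0$, then $D_{Y\to X}>0$. In particular, the reversed model fails for every coupling of the laws of $\mu$ and $\nu$.*

*(ii) Let $\mu$ be allowed to have atoms. If the model also holds from $\nu$ to $\mu$, then on each component of the open set $\{s_H>0\}$ the measure $R_X\#\mu$ is almost surely a multiple of a point mass.*

Thus a reversible model can have noise only in regions where the covariate reduces to a scalar. To obtain a uniform statement we must keep the covariates away from that case.

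**Assumption 3.3.** There is a $K\ge1$ such that $E\{\mu(I)^2\}\le K\,Q_X(I)^2$ for every interval $I$.

This holds whenever $\mu\le KQ_X$, and it permits rough densities and disjoint supports. The uniform distributions on random arcs of length $1/3$, used as an example in [2], satisfy it with $K=3$.

**Theorem 3.4 (Stability).** *Under (1) and Assumption 3.3, the reverse defect $D=D_{Y\to X}$ satisfies*
$$\sigma\le128\,K^{3/2}\sqrt D\,\log(eK/D),$$
*where the right side is read as zero if $D=0$. Consequently, if $\sigma>0$,*
$$D\ge \frac{c\,\sigma^2}{K^3\log^2(eK/\sigma)}. \tag{3}$$

Example 4.2 has $K=1$ and $D\le9\sigma^2/4$, so the power of $\sigma$ in (3) cannot be improved.

### 3.3. Interpretation and Comparison

When densities are available, irreversibility can be expressed as an analysis of variance. For a random finite measure $\lambda$ with a density, define the Hellinger variance
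$$V(\lambda)=E\big\|\sqrt{f_\lambda}-E\sqrt{f_\lambda}\big\|_{L^2}^2 .$$

**Proposition 3.5 (Variance Decomposition).** *Suppose that (1) holds and that $\mu,\nu$ are almost surely absolutely continuous. Let $m$ be the measure with density $(E\sqrt{f_\mu})^2$. Then*
$$V(\nu)=V(\mu)+\Delta,\qquad \Delta:=V(S\#m).$$
*If $\sigma>0$ then $\Delta>0$. Under Assumption 3.3, $\Delta\ge\sigma^2/K^2$.*

A contracting $T_0$ can bring units together in Wasserstein distance. In mean squared Hellinger distance, however, the model always moves them apart. For the mortality application it therefore implies that countries differed more in 2013 than in 1983, which can be checked without estimating $T_0$. Since $V$ is not weakly continuous, this criterion does not replace Theorem 3.4 when only a few draws are available.

One may also read the model as a statement about conditional Fréchet means alone, allowing the noise to depend on the covariate. For fully supported distributions, even this weaker model is irreversible.

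**Theorem 3.6 (Conditional Fréchet Means).** *Let $\mu$ and $\nu$ be almost surely atomless with support $\Omega$. Suppose that the Fréchet mean of $\nu$ given $\mu$ is $T_0\#\mu$, and that the Fréchet mean of $\mu$ given $\nu$ is $T_1\#\nu$, for non-decreasing maps $T_0,T_1$. Then $\nu=T_0\#\mu$ almost surely.*

Example 4.3 shows that independence and full support cannot both be dropped.

### 3.4. Computation

Suppose we observe two draws $X_{i1},X_{i2}$ from each of $N$ independent copies of $\mu$, and two draws from each of $N$ independent copies of $\nu$. The two samples may come from the same units or from different ones. Let $\hat R_X$ be the empirical distribution function of all the $X_{ij}$, and put
$$\hat\psi_X(a,b)=\frac1N\sum_{i=1}^N\mathbf 1\big\{\hat R_X(X_{i1}),\hat R_X(X_{i2})\in(a,b]\big\}.$$
Define $\hat\psi_Y$ likewise, and let $\mathcal U=\{k/(2N):0\le k\le 2N\}$.

The empirical defect $\hat D_{X\to Y}$ is the least $d\ge0$ for which there exist

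- for each $a\in\mathcal U$, a probability vector $\kappa_a$ on $\mathcal U$ with mean $a$;
- for each $a<b$ in $\mathcal U$, a coupling $\kappa_{ab}$ of $\kappa_a$ and $\kappa_b$, supported on $\{a'\le b'\}$, such that $\int\hat\psi_X\,d\kappa_{ab}\le\hat\psi_Y(a,b)+d$.

This is a linear program with $O(N^4)$ variables. We define $\hat D_{Y\to X}$ symmetrically and select the direction with the smaller empirical defect. This rule uses only ranks and has no tuning parameter.

### 3.5. Consistency and Sample Size

**Theorem 3.7 (Consistency).** *Whether or not the model holds, each of the two defects satisfies*
$$P(|\hat D-D|>t)\le Ce^{-cNt^2},\qquad t>0 .$$
*Under the conditions of Theorem 3.2(i), the rule of Section 3.4 therefore errs with probability at most $C\exp(-cND_{Y\to X}^2)$, which tends to zero.*

The same inequality gives a finite-sample specification test for (1), rejecting when $\sqrt N\,\hat D_{X\to Y}$ is large.

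Now let $\mathcal C(K,\sigma_0)$ be the class of laws of absolutely continuous pairs $(\mu,\nu)$ satisfying (1), Assumption 3.3 and $\sigma\ge\sigma_0$. Consider testing this class against its image under the exchange of $\mu$ and $\nu$. Let $N^*$ be the least $N$ for which some test has both worst-case error probabilities at most $1/4$. In the *same units* scheme the data come from $N$ independent pairs. In the *different units* scheme the $N$ copies of $\mu$ are independent of the $N$ copies of $\nu$. Draws are always conditionally independent given the distributions.

**Theorem 3.8 (Minimax Sample Size).** *Fix $K\ge2$ and $n\ge2$. As $\sigma_0\to0$ the following hold, with constants depending only on $K$ and $n$.*

| Observed for each distribution | Same units | Different units |
|---|---|---|
| the density | $N^*\asymp\sigma_0^{-2}$ | $N^*\asymp\sigma_0^{-4}$ |
| $n$ draws | $\sigma_0^{-4}\lesssim N^*\lesssim\sigma_0^{-4}\log^4(1/\sigma_0)$ | $\sigma_0^{-4}\lesssim N^*\lesssim\sigma_0^{-4}\log^4(1/\sigma_0)$ |
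| one draw | $N^*=\infty$ | $N^*=\infty$ |

With different units, two draws are therefore worth as much as the whole density, up to logarithms. We do not know whether the logarithms can be removed.

## 4. Examples

**Example 4.1 (Point Masses).** Identify $(0,1)$ with $\mathbb R$ by an increasing bijection. Let $Z,\xi$ be independent standard normal variables and let $0<\rho<1$. Put $\mu=\delta_Z$ and $S(x)=\rho x+\sqrt{1-\rho^2}\,\xi$. The pair $(\mu,\nu)$ is exchangeable, so the model holds in both directions with $\sigma>0$.

Now replace $\delta_Z$ by $N(Z,W^2)$, with $\log W$ independent and uniform on $[-A,0]$. By Theorem 3.2 the model becomes irreversible. However, $\nu=N(S(Z),\rho^2W^2)$, so the laws of $\mu$ and $\nu$ are within $|\log\rho|/A$ in total variation. As $A\to\infty$, $\sigma$ tends to its value for point masses. Hence, with different units, some condition such as Assumption 3.3 is necessary for $N^*$ to be finite.

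**Example 4.2 (A Fixed Covariate).** Let $\mu$ be uniform, and let $F_\nu(u)=u\pm tu(1-u)$ with a fair random sign, where $0<t<1$. Then $K=1$, $H=F_\nu$ and $\sigma=t/6$. Also
$$\psi_Y(a,b)-\psi_X(a,b)=t^2\{b(1-b)-a(1-a)\}^2\le t^2/16,$$
so $D_{Y\to X}\le9\sigma^2/4$. One draw from each of $\mu$ and $\nu$ gives two independent uniform variables, which carry no information about the direction.

**Example 4.3 (Dependent Noise).** Let $\lambda_0,\lambda_1$ be uniform on $[0,1/5]$ and $[4/5,1]$. Put $(\mu,\nu)=(\lambda_B,\lambda_{B'})$, where $B,B'$ are fair bits that agree with probability $3/4$. In either direction, the conditional Fréchet mean moves $\lambda_0$ up by $1/5$ and $\lambda_1$ down by $1/5$. A single increasing map does both, yet $\nu$ is not a function of $\mu$.

## 5. Proofs

**Proof of Lemma 3.1.** The set $I_u=\{R_Y\circ S\le u\}$ is an initial interval of $\Omega$ determined by $S$, and $H(u)=Q_X(I_u)$. Independence gives $Q_Y=E(S\#Q_X)$, so $EH(u)=Q_Y\{R_Y\le u\}=u$.

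The initial intervals $I_u$ and $\{R_X\le H(u)\}$ have equal $Q_X$-measure. Their difference is thus a $Q_X$-null set independent of $\mu$, and is almost surely $\mu$-null. Hence, for each $u$,
$$\nu\{R_Y\le u\}=\mu(I_u)=\mu\{R_X\le H(u)\}\quad\text{a.s.}$$
Since $H$ is independent of $\mu$, the first identity in (2) follows. For the second, initial intervals are nested, so
$$\sigma=E\int|R_Y\circ S-R_X|\,dQ_X=E\int_0^1Q_X\big(I_u\,\triangle\,\{R_X\le u\}\big)\,du=E\int_0^1|H(u)-u|\,du .$$

Let $X\sim Q_X$ be independent of $S$. Almost surely $X=F_{Q_X}^{-1}\{R_X(X)\}$, and the analogous identity holds for $S(X)\sim Q_Y$. If $\sigma=0$, then $S(X)=F_{Q_Y}^{-1}\{R_X(X)\}$ is a function of $X$, so it equals $E\{S(X)\mid X\}=T_0(X)$. Thus $\nu=T_0\#\mu$. Likewise $\mu=(F_{Q_X}^{-1}\circ R_Y)\#\nu$, which is the reversed model. Conversely, if $\nu=T_0\#\mu$ we may take $S=T_0$. Then $H$ is deterministic, so it is the identity and $\sigma=0$. ∎

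Theorems 3.2 and 3.4 both rest on composing the model with an attempted reversal.

**Lemma 5.1.** *Assume (1). Let $d>D_{Y\to X}$, or let $d=0$ if the reversed model holds. Then there is a $G\in\mathcal E$ such that $s_H\le4s_G$ and*
$$E\psi_X\{G_j(a),G_j(b)\}\le\psi_X(a,b)+jd\qquad(a\le b,\ j\ge0). \tag{4}$$

*Proof.* Choose $H'\in\mathcal E$, independent of $H$, with $E\psi_Y\{H'(a),H'(b)\}\le\psi_X(a,b)+d$ for all $a\le b$. When $d=0$, it is supplied by Lemma 3.1. Put $G=H\circ H'$. Then (2) gives (4) for $j=1$, and induction gives it for all $j$.

Jensen's inequality, conditionally on $H'$, gives $s_{H'}\le s_G$. Since $s_H$ is $2$-Lipschitz,
$$s_H(u)\le Es_H\{H'(u)\}+2s_{H'}(u)=E|G(u)-H'(u)|+2s_{H'}(u)\le s_G(u)+3s_{H'}(u)\le 4s_G(u).\qquad∎$$

**Proof of Theorem 3.2.** (i) Suppose $D_{Y\to X}=0$. For an integer $M$, take $G$ from Lemma 5.1 with $d=M^{-2}$. Let $\tau$ be independent and uniform on $\{0,\dots,M-1\}$.

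The increment $G_{j+1}(u)-G_j(u)$ has conditional second moment at least $s_G\{G_j(u)\}^2$. These increments are orthogonal and $|G_M(u)-u|\le1$, so $E[s_G\{G_\tau(u)\}^2]\le1/M$. Therefore
$$E\big[s_H\{G_\tau(u)\}^2\big]\le16/M,\qquad E\psi_X\{G_\tau(a),G_\tau(b)\}\le\psi_X(a,b)+1/M .$$

Fix an integer $p$ and put $a_i=i/p$. As $M\to\infty$ along a subsequence, the vector $(G_\tau(a_i))_{i=0}^p$ converges in law to a vector $0=A_0\le\dots\le A_p=1$. By continuity, $s_H(A_i)=0$ almost surely and $E\psi_X(A_{i-1},A_i)\le\psi_X(a_{i-1},a_i)$.

Since $\sigma>0$, the function $s_H$ is positive on some interval $(l,r)$. This interval contains no $A_i$, so it lies between two consecutive ones. Hence
$$(r-l)^2\le E\sum_i\psi_X(A_{i-1},A_i)\le\sum_i\psi_X(a_{i-1},a_i)\le P(|U_1-U_2|\le1/p).$$
As $p\to\infty$ the right side tends to $P(U_1=U_2)=P(X_1=X_2)=0$, a contradiction.

(ii) Take $G$ from Lemma 5.1 with $d=0$. Each component of $\{s_H>0\}$ lies in a component $(l,r)$ of $\{s_G>0\}$, and $G$ fixes $l$ and $r$ almost surely. Let $l=a_0<\dots<a_p=r$ be equally spaced. The bounded martingales $G_j(a_i)$ converge to limits $A_i\in[l,r]$, and
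$$Es_G(A_i)=\lim_jE|G_{j+1}(a_i)-G_j(a_i)|=0.$$
Thus $A_i\in\{l,r\}$, with $A_0=l$ and $A_p=r$. By (4),
$$\psi_X(l,r)=E\sum_i\psi_X(A_{i-1},A_i)\le\sum_i\psi_X(a_{i-1},a_i).$$
Letting $p\to\infty$ gives $P\{U_1,U_2\in(l,r]\}\le P\{U_1=U_2\in(l,r]\}$. So two independent draws from $R_X\#\mu$ that fall in $(l,r]$ coincide almost surely, which proves the claim. ∎

The main estimate concerns arbitrary random monotone maps. Its proof compares Riemann sums at successive dyadic scales, a device borrowed from sewing lemmas [6, 9]. Here the partitions are generated by iterating the map itself, for a random time matched to the scale.

**Proposition 5.2.** *Let $G\in\mathcal E$, $K\ge1$ and $0<d\le K$. Suppose that*
$$E\big[\{G_j(b)-G_j(a)\}^2\big]\le K(b-a)^2+jd\qquad(a,b\in\Omega,\ j\ge0). \tag{5}$$
*Then $\int_0^1s_G\le32K^{3/2}\sqrt d\,\log(eK/d)$.*

*Proof.* Write $s=s_G$, and let $\|\cdot\|_2$ denote the $L^2$ norm of a random variable. Let $L\ge0$ be the largest integer with $d\le K4^{-L}$. For $0\le k\le L$ put $\ell_k=2^{k-L}$, so that $4^kd\le K\ell_k^2$. Let $\Phi_k=G_{\tau_k}$, where $\tau_k$ is independent and uniform on $\{0,\dots,4^k-1\}$.

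*Step 1: two increment bounds.* For all $a,b\in\Omega$,
$$\|\Phi_k(b)-\Phi_k(a)\|_2\le\sqrt K\,(|b-a|+\ell_k), \tag{6}$$
$$\|s\{\Phi_k(b)\}-s\{\Phi_k(a)\}\|_2\le2^{-k}\sqrt K\,(|b-a|+\ell_k). \tag{7}$$
Inequality (6) follows directly from (5). For (7), consider the martingale $G_j(b)-G_j(a)$. Given $G_j(a)=x$ and $G_j(b)=y$, its next increment is distributed as $\{G(y)-y\}-\{G(x)-x\}$. This variable has $L^1$ norm, and hence $L^2$ norm, at least $|s(y)-s(x)|$. Orthogonality of the increments gives
$$\sum_{j<4^k}\|s\{G_j(b)\}-s\{G_j(a)\}\|_2^2\le\|G_{4^k}(b)-G_{4^k}(a)\|_2^2\le K\{(b-a)^2+\ell_k^2\}.$$
Dividing by $4^k$ proves (7).

*Step 2: changing the partition.* For a cell $I=(a,b]$ and a map $\phi$, write $b_I=b$ and $\phi[I]=\phi(b)-\phi(a)$. For a finite partition $\mathcal P$ of $(0,1]$ into such cells, some possibly empty, define
$$\Sigma(\phi,\mathcal P)=\sum_{I\in\mathcal P}s\{\phi(b_I)\}\,\phi[I].$$
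Let $\mathcal P_k$ be the regular partition of mesh $\ell_k$. For any deterministic $\mathcal P$,
$$\Sigma(\Phi_k,\mathcal P)-\Sigma(\Phi_k,\mathcal P_k)=\sum_{\substack{I\in\mathcal P,\ J\in\mathcal P_k\\ I\cap J\ne\emptyset}}\Phi_k[I\cap J]\,\big(s\{\Phi_k(b_I)\}-s\{\Phi_k(b_J)\}\big).$$
In each term, $|I\cap J|\le\ell_k$ and $|b_I-b_J|\le|I|+\ell_k$. By Cauchy–Schwarz, (6) and (7), the term has expected absolute value at most $2K2^{-k}\ell_k(|I|+2\ell_k)$. Each $I$ meets at most $|I|/\ell_k+2$ cells $J$. Therefore
$$E\big|\Sigma(\Phi_k,\mathcal P)-\Sigma(\Phi_k,\mathcal P_k)\big|\le2K2^{-k}\sum_{I\in\mathcal P}(|I|+2\ell_k)^2. \tag{8}$$

*Step 3: changing the scale.* Put $e_k=E\Sigma(\Phi_k,\mathcal P_k)$ and let $k<L$. If $\beta$ is independent and uniform on $\{0,1,2,3\}$, then $\tau_k+4^k\beta$ has the law of $\tau_{k+1}$. So $\Phi_{k+1}$ has the law of $\Phi_k\circ\Theta$, where $\Theta$ is an independent copy of $G_{4^k\beta}$. It follows that
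$$e_{k+1}=E\Sigma(\Phi_k,\Theta\mathcal P_{k+1}),$$
where $\Theta\mathcal P_{k+1}$ is obtained by applying $\Theta$ to the endpoints of the cells.

This partition is independent of $\Phi_k$ and has $1/(2\ell_k)$ cells. By (5), each cell satisfies
$$E|I|^2\le4K\ell_k^2+3\cdot4^kd\le7K\ell_k^2,$$
and so $E(|I|+2\ell_k)^2\le(\sqrt7+2)^2K\ell_k^2\le22K\ell_k^2$. Applying (8) conditionally on $\Theta$ gives
$$|e_{k+1}-e_k|\le22K^22^{-k}\ell_k=22K^22^{-L}.$$

*Step 4: summing over scales.* Since $\Phi_0$ is the identity and $s$ is $2$-Lipschitz, $|e_0-\int s|\le2^{-L}$. Since $\mathcal P_L$ has a single cell, $e_L=s(1)=0$. Hence
$$\int_0^1s\le2^{-L}(1+22K^2L).$$
The bounds $2^{-L}\le2\sqrt{d/K}$ and $22L\le16\log(K/d)$ complete the proof. ∎

**Proof of Theorem 3.4.** Let $D<d\le1$ and take $G$ from Lemma 5.1. Assumption 3.3 gives $(b-a)^2\le\psi_X(a,b)\le K(b-a)^2$, so (4) implies (5). By Proposition 5.2,
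$$\sigma=\int s_H\le4\int s_G\le128K^{3/2}\sqrt d\,\log(eK/d).$$
Letting $d\downarrow D$ proves the first assertion. It implies $\sigma\le CK^2(D/K)^{1/4}$, and hence $\log(eK/D)\le C\log(eK/\sigma)$. Substituting this into the first assertion gives (3). ∎

**Proof of Proposition 3.5.** We use the isometric action of warping maps on square-root densities, which is familiar from curve registration [12]. Let $q=Ef_\mu$ be the density of $Q_X$, and note that $\mu\ll Q_X$ almost surely.

Almost surely, $S\#Q_X=E(\nu\mid S)$ has a density $q_S$. The countably many intervals on which $S$ is constant are then $Q_X$-null. So there is a measurable $S^-$ with $S^-\circ S=\mathrm{id}$ $Q_X$-almost everywhere. The formula
$$W_Sg=\{(g/\sqrt q)\circ S^-\}\sqrt{q_S}$$
defines a linear isometry from $L^2(\{q>0\})$ into $L^2(\Omega)$. It maps $\sqrt{f_\lambda}$ to $\sqrt{f_{S\#\lambda}}$ for every finite $\lambda\ll Q_X$.

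Put $\bar g_X=E\sqrt{f_\mu}$ and $\bar g_Y=E\sqrt{f_\nu}$. Given $S$, the vector $\sqrt{f_\nu}=W_S\sqrt{f_\mu}$ has mean $W_S\bar g_X=\sqrt{f_{S\#m}}$ and variance $V(\mu)$. The law of total variance gives the decomposition, with
$$\Delta=E\|W_S\bar g_X-\bar g_Y\|^2=\tfrac12E\|W_S\bar g_X-W_{\tilde S}\bar g_X\|^2, \tag{9}$$
where a tilde denotes an independent copy.

The measures $S\#m$ and $\tilde S\#m$ have equal mass, at most one. By Cauchy–Schwarz, they differ on any set by at most $\|W_S\bar g_X-W_{\tilde S}\bar g_X\|$. Apply this to the set $\{R_Y\le u\}$, whose preimages are the nested intervals $I_u$ and $\tilde I_u$. We obtain
$$2\Delta\ge E\{m(I_u\triangle\tilde I_u)^2\},\qquad Q_X(I_u\triangle\tilde I_u)=|H(u)-\tilde H(u)|. \tag{10}$$
Since $m$ and $Q_X$ have the same null sets, $\Delta=0$ forces each $H(u)$ to be deterministic, and then $\sigma=0$.

Under Assumption 3.3, let $w=d\mu/dQ_X$. Differentiation along dyadic intervals and Fatou's lemma give $Ew(x)^2\le K$ for $Q_X$-almost every $x$. Hölder's inequality gives $1=Ew\le(E\sqrt w)^{2/3}(Ew^2)^{1/3}$, so $m\ge Q_X/K$. By (10), $K^2\Delta\ge\operatorname{Var}H(u)\ge s_H(u)^2$ for every $u$. Hence $K^2\Delta\ge\sigma^2$. ∎

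**Proof of Theorem 3.6.** Here put $S=F_\nu^{-1}\circ F_\mu$, an increasing homeomorphism of $\Omega$. The first hypothesis says that $E(F_\nu^{-1}\mid\mu)=T_0\circ F_\mu^{-1}$ almost everywhere. The left side is continuous and the right side is monotone, so they agree on $(0,1)$. The same applies to the second hypothesis. Thus, on $(0,1)$,
$$E(S\mid\mu)=T_0,\qquad E(S^{-1}\mid\nu)=T_1 .$$

Put $\varphi(x)=\int_0^xS$ and $\varphi^*(y)=\int_0^yS^{-1}$. Then $E(\varphi\mid\mu)=E\varphi$ and $E(\varphi^*\mid\nu)=E\varphi^*$. For an independent copy $\tilde S$, with primitives $\tilde\varphi$ and $\tilde\varphi^*$, it follows that
$$E\int\tilde\varphi\,d\mu=E\int\varphi\,d\mu,\qquad E\int\tilde\varphi^*\,d\nu=E\int\varphi^*\,d\nu.$$
Since $\nu=S\#\mu$, adding these identities gives
$$E\int\big[\tilde\varphi(x)+\tilde\varphi^*\{S(x)\}-xS(x)\big]\,d\mu(x)=E\int\big[\varphi(x)+\varphi^*\{S(x)\}-xS(x)\big]\,d\mu(x).$$

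By Young's inequality, the integrand on the right is zero, while the one on the left is non-negative and vanishes only where $\tilde S(x)=S(x)$. Continuity and full support give $\tilde S=S$ almost surely. So $S$ is deterministic and equals $T_0$ on $(0,1)$. ∎

**Proof of Theorem 3.7.** By symmetry it suffices to treat $D=D_{X\to Y}$. Let $D^\circ$ be the value of the linear program when $\psi_X,\psi_Y$ replace their estimates. We first show that $|D^\circ-D|\le2/N$.

Let $\omega$ be uniform on $[0,1)$ and put $\pi(u)=\lfloor2Nu+\omega\rfloor/(2N)$. This map belongs to $\mathcal E$, takes values in $\mathcal U$, and moves points by at most $1/(2N)$. For any independent $G\in\mathcal E$, the one- and two-point laws of $\pi\circ G$ are admissible choices of $\kappa_a$ and $\kappa_{ab}$. The Lipschitz property of $\psi_X$ gives $D^\circ\le D+2/N$.

Conversely, take a solution of the program. The $\kappa_a$ increase stochastically in $a$. So $G^\circ(a)=F^{-1}_{\kappa_a}(\omega')$, with $\omega'$ an independent uniform variable, is non-decreasing on $\mathcal U$ and has mean $a$. With $F=F_{R_X\#\mu}$,
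$$\psi_X(a',b')=EF(a')^2+EF(b')^2-2E\{F(a')F(b')\}.$$
For every non-decreasing $F$, the quantile coupling maximises the integral of $F(a')F(b')$ among couplings with given marginals. Hence $E\psi_X\{G^\circ(a),G^\circ(b)\}\le\int\psi_X\,d\kappa_{ab}$. The map $G^\circ\circ\pi\in\mathcal E$ and the Lipschitz property of $\psi_Y$ now give $D\le D^\circ+2/N$.

Next, let $\bar\psi_X$ be defined like $\hat\psi_X$, but with $R_X$ in place of $\hat R_X$. Put $\eta_1=\|\hat R_X-R_X\|_\infty$ and $\eta_2=\|\bar\psi_X-\psi_X\|_\infty$. Extending the defining formulas to all real arguments, we have
$$\bar\psi_X(a+\eta_1,b-\eta_1)\le\hat\psi_X(a,b)\le\bar\psi_X(a-\eta_1,b+\eta_1).$$
Thus $\|\hat\psi_X-\psi_X\|_\infty\le4\eta_1+\eta_2$.

Half-lines and squares form Vapnik–Chervonenkis classes, so $E\eta_1+E\eta_2\le C/\sqrt N$. Changing one unit changes each $\eta_i$ by at most $1/N$. The bounded differences inequality therefore gives $P(\eta_i>t)\le Ce^{-cNt^2}$. The same bounds hold for $Y$. Finally,
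$$|\hat D-D^\circ|\le\|\hat\psi_X-\psi_X\|_\infty+\|\hat\psi_Y-\psi_Y\|_\infty,$$
which proves the tail bound. Taking $t=D_{Y\to X}/3$ gives the bound on the error probability. ∎

**Proof of Theorem 3.8.** The last row follows from Example 4.2. The upper bounds in the middle row follow from (3) and Theorem 3.7.

*Upper bounds for densities.* For $N\ge2$, select the direction by the sign of
$$\hat\Delta=\binom N2^{-1}\sum_{i<j}\int\Big(\sqrt{f_{\mu_i}f_{\mu_j}}-\sqrt{f_{\nu_i}f_{\nu_j}}\Big).$$
By symmetry we may assume (1). In either scheme, $\hat\Delta$ is a $U$-statistic with mean $\Delta\ge\sigma_0^2/K^2$ and kernel bounded by one. Its variance is at most $4\zeta/N+4/N^2$, where
$$\zeta=\operatorname{Var}\big(\langle\sqrt{f_{\mu_1}},\bar g_X\rangle-\langle\sqrt{f_{\nu_1}},\bar g_Y\rangle\big)\le1 .$$
By Chebyshev's inequality, $N\ge C\Delta^{-2}$ suffices. With the same units, the isometry $W_S$ turns the variable in the last display into $\langle\sqrt{f_{\nu_1}},W_S\bar g_X-\bar g_Y\rangle$. Then (9) gives $\zeta\le\Delta$, and $N\ge C\Delta^{-1}$ suffices.

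*Lower bounds.* The maps $\gamma_z(x)=x/\{x+e^z(1-x)\}$ satisfy $\gamma_z\circ\gamma_{z'}=\gamma_{z+z'}$. Let $\lambda_z$ have distribution function $\gamma_z$. Its density $p_z$ lies between $e^{-|z|}$ and $e^{|z|}$.

Fix a non-negative $h\in C^2(\mathbb R)$, supported in $[-1/4,1/4]$, with $\int h^4=1$. Let $Z$ have density $h^4$. Let $\epsilon=\pm t$ with an independent fair sign, where $0<t\le1/4$. Put
$$\mu=\lambda_Z,\qquad\nu=\lambda_{Z+\epsilon}=\gamma_{-\epsilon}\#\mu .$$
Model (1) holds, and $\mu\le e^{1/2}Q_X\le2Q_X$. Both pooled densities are at least $e^{-1/2}$, so
$$\sigma\ge\tfrac12\int|R_Y\circ\gamma_{-t}-R_Y\circ\gamma_t|\,dQ_X\ge ct.$$
For $t=\sigma_0/c$ this law belongs to $\mathcal C(K,\sigma_0)$. We bound the Hellinger distance $\delta$ between one observation from it and one from the exchanged law, in three cases.

(a) *Densities, same units.* We compare $(Z,Z+\epsilon)$ with $(Z+\epsilon,Z)$. Use as coordinates the first entry $z$ and the increment $v=\pm t$. The two densities are $h(z)^4/2$ and $h(z+v)^4/2$, so $\delta\le Ct$.

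(b) *Densities, different units.* It suffices to compare $Z$ with $Z+\epsilon$. Put $h_\pm=h(\cdot\pm t)$, $A=(h_+^2+h_-^2)/2$ and $B=(h_+^2-h_-^2)/2$. The density of $Z+\epsilon$ is $A^2+B^2$. Taylor's formula gives $|A-h^2|\le Ct^2$. Since $B^2\le A(h_+-h_-)^2$, we also have
$$0\le\sqrt{A^2+B^2}-A\le\tfrac12(h_+-h_-)^2\le Ct^2 .$$
Thus $\delta\le Ct^2$. Replacing densities by draws cannot increase $\delta$, so this also covers $n$ draws from different units.

(c) *$n$ draws, same units.* Write $P_z(\mathbf x)=\prod_{j\le n}p_z(x_j)$. The two densities on $\Omega^{2n}$ are $E\{P_Z(\mathbf x)P_{Z+\epsilon}(\mathbf y)\}$ and $E\{P_{Z+\epsilon}(\mathbf x)P_Z(\mathbf y)\}$, and both are at least $e^{-n}$. Since $E\epsilon=0$, Taylor's formula puts both uniformly within $C_nt^2$ of $E\{P_Z(\mathbf x)P_Z(\mathbf y)\}$. Thus $\delta\le C_n't^2$.

For $N$ independent observations, the total variation distance is at most $\sqrt N\,\delta$. A test with both errors at most $1/4$ requires this distance to be at least $1/2$. Hence $N^*\ge1/(4\delta^2)$, which gives all the stated lower bounds. ∎
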